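# SPLIT VARIATIONAL INCLUSIONS IN SPACES WITH THE MODULI OF $L_p$: A SHARP LOWER BOUND FOR RANDOMIZED PARALLEL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<s\le 2\le p<\infty$ and $\gamma=1+\frac1p-\frac1s$. We construct two Banach spaces which satisfy Hanner's inequalities and have exactly the moduli of convexity and smoothness of $L_p$ and $L_s$. Consider any randomized method that applies the coupling operator and its adjoint in $n$ rounds, with an arbitrary prescribed number of applications per round. On some normalized split variational inclusion between these spaces, its residual error is at least of order $n^{-\gamma}$, with probability as close to one as we wish. A deterministic sequential method attains this order. This determines the optimal worst-case rate for every choice of power types of the four moduli. As an application, we obtain a lower bound for minimizing convex quadratics over the unit ball of the first space.

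**Mathematics Subject Classification.** 47J25, 46B20, 90C60.

**Keywords.** Split variational inclusion problem, uniformly convex and uniformly smooth Banach space, Hanner's inequality, randomized method, lower bound.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6] asks for a point of a closed convex set whose image under a linear map $A$ lies in a second closed convex set. Byrne's CQ algorithm [5] solves it in Euclidean space with one application of $A$ and one of $A^*$ per step. Moudafi [18] replaced the two sets by solution sets of monotone inclusions. Schöpfer *et al.* [23] carried the CQ algorithm to Banach spaces by means of Bregman projections. These developments lead to the split variational inclusion problem

$$\text{find } x\in E_1 \text{ such that } 0\in U(x)\text{ and } 0\in T(Ax). \tag{1.1}$$

Here $U:E_1\to2^{E_1^*}$ and $T:E_2\to 2^{E_2^*}$ are maximal monotone operators on real Banach spaces, and $A:E_1\to E_2$ is bounded and linear.

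Abbas, Gürsoy, Ibrahim and Khan [1] study (1.1) when both spaces are uniformly convex and uniformly smooth. Their iteration is

$$\begin{cases}u_n=B^U_{\delta_n}J_1^{-1}\big(J_1x_n-\lambda_nA^*J_2(I-\Pi_{AK}B^T_{\delta_n})Ax_n\big),\\ K_{n+1}=\{v\in K_n:\triangle(u_n,v)\le\triangle(x_n,v)\},\\ x_{n+1}=\Pi_{K_{n+1}}x_1.\end{cases}\tag{1.2}$$

The $J_i$ are generalized duality maps, $B^U_\delta$ and $B^T_\delta$ are resolvents, and $\triangle$ and $\Pi$ denote the Bregman distance and projection. The set $K\subset E_1$ is closed and convex, with closed image $AK$. They state a strong convergence theorem, without a rate, under a demiclosedness hypothesis and a step size condition involving the modulus of smoothness of $E_1^*$. We ask how fast any method can be under their geometric hypotheses. Our arguments do not use their theorem.

In Hilbert spaces, the optimal deterministic residual for linear equations after $n$ applications of $A$ and $A^*$ has order $1/n$, by Nemirovsky [20]. Further Euclidean lower bounds, including bounds for randomized methods, are in [4, 9, 24].

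For convex functions with Hölder continuous gradient on $\ell_p$-balls, $p\ge2$, the rates of Nemirovskii and Nesterov [19] were proved optimal by Guzmán and Nemirovski [13]. Diakonikolas and Guzmán [11] treated randomized parallel methods. The hard functions in these papers are smoothed maxima of affine functions, seen through a local oracle, so they do not give lower bounds for (1.1) with access to $A$ and $A^*$. Kornowski and Shamir [15] allow such access for matrix games on a simplex, and their bounds concern deterministic methods.

In this paper we show that the optimal worst-case order for (1.1) is $n^{-(1+1/p-1/s)}$ when $E_1$ is $p$-uniformly convex and $E_2$ is $s$-uniformly smooth. The upper bound is a routine variant of known methods [7, 19]. Our contribution is the lower bound, which has three features.

1. It holds for randomized methods that make any prescribed number of applications of $A$ and $A^*$ in each of $n$ rounds.
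2. It holds in fixed spaces with exactly the moduli of $L_p$ and $L_s$. Thus the best possible power types of smoothness of $E_1$ and of convexity of $E_2$ do not improve the rate.
3. The hard problem is a consistent linear equation on the unit ball.

For $(p,s)\ne(2,2)$, we know of no published lower bound of this order for (1.1) with either of the first two features.

Several ingredients have precedents. Bidiagonal chains are the classical source of lower bounds; compare [15, 20]. Our norms are inspired by the superreflexive lattices of Bourgain [3] and Qiu [22], in which martingale differences fail to be unconditional. The idea of hiding a matrix of low rank in Gaussian noise, and bounding the growth of information recursively, comes from Simchowitz, El Alaoui and Recht [24].

**Definition 1.1.** The moduli of convexity and smoothness of a Banach space $E$ are

$$\delta_E(\epsilon)=\inf\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|\ge\epsilon\},$$
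$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le\tau\}.$$

The space is *$p$-uniformly convex* if $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. It is *$s$-uniformly smooth* if $\rho_E(\tau)\le c\tau^s$ for some $c$.

For reflexive $E$, Lindenstrauss' formula [17] reads

$$\rho_E(\tau)=\sup_{0\le\epsilon\le2}\{\tau\epsilon/2-\delta_{E^*}(\epsilon)\}.\tag{1.3}$$

In particular, the dual of an $s$-uniformly smooth space is $\frac{s}{s-1}$-uniformly convex. The space $L_r$, $1<r<\infty$, is $\max(r,2)$-uniformly convex and $\min(r,2)$-uniformly smooth.

**Definition 1.2.** Let $E$ be smooth and let $J^p$ be the derivative of $\frac1p\|\cdot\|^p$. The Bregman distance is

$$\triangle_p(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle J^px,y-x\rangle .$$

If $E$ is $p$-uniformly convex, then $\triangle_p(x,y)\ge c\|x-y\|^p$ for some $c>0$; see [25].

**Definition 1.3.** For $r\ge2$, a space satisfies *Hanner's inequality* $(H_r)$ if

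$$\|x+y\|^r+\|x-y\|^r\le(\|x\|+\|y\|)^r+\big|\|x\|-\|y\|\big|^r\quad\text{for all }x,y.$$

For $1<r<2$, $(H_r)$ denotes the reverse inequality.

Hanner [14] proved $(H_r)$ in $L_r$ and computed $\delta_{L_r}$. His lower estimate of the modulus uses only $(H_r)$, and his extremal pairs lie in $\ell_r^2$. At $r=2$, either direction of the inequality is equivalent to the parallelogram law.

**Lemma 1.4** (cf. [2, 14]). *Let $r\ge2$ and $r'=r/(r-1)$, and let $E=\ell_r^2\oplus_2E_0$ satisfy $(H_r)$. Then $E^*$ satisfies $(H_{r'})$. Moreover, $E$ and $E^*$ have the same moduli of convexity and smoothness as $L_r$ and $L_{r'}$, respectively.*

*Proof.* The space $E$ is uniformly convex, hence reflexive. Let $f,g\in E^*$. Choose $u\ge|v|$ with $u^r+|v|^r=1$ such that $(u,v)$ norms the vector $(\|f\|+\|g\|,\|f\|-\|g\|)\in\ell_{r'}^2$. Choose $x,y$ with $\|x\|=u+v$, $\|y\|=u-v$, $f(x)=\|f\|\|x\|$ and $g(y)=\|g\|\|y\|$. The norm of that vector equals

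$$f(x)+g(y)=\tfrac12\big[(f+g)(x+y)+(f-g)(x-y)\big]\le\big(\|f+g\|^{r'}+\|f-g\|^{r'}\big)^{1/r'},$$

by Hölder's inequality and $(H_r)$. This is $(H_{r'})$. Since $E\supset\ell_r^2$ and $E^*\supset\ell_{r'}^2$, Hanner's computation gives both moduli of convexity. Formula (1.3) then gives the moduli of smoothness. □

**Lemma 1.5.** *For $p\ge2$, the function*

$$\psi(a,b)=\big(|\sqrt a+\sqrt b|^p+|\sqrt a-\sqrt b|^p\big)^{2/p},\qquad a,b\ge0,$$

*is positively homogeneous, superadditive, and nondecreasing in each variable.*

*Proof.* The function is nonnegative, continuous and homogeneous. It therefore suffices to prove that $\varphi(t)=\psi(\frac{1+t}2,\frac{1-t}2)$ is concave on $[-1,1]$. Put $r=p/2$. If $r=1$, then $\varphi$ is constant, so let $r>1$. For $t=1/\cosh z$ with $z>0$, we have

$$\varphi(t)=\big((1+\tanh z)^r+(1-\tanh z)^r\big)^{1/r}.$$

Differentiation gives

$$\varphi'(t)=-2^{1/r}g(z),\qquad g(z)=\frac{\sinh((r-1)z)}{\sinh z\,(\cosh rz)^{1-1/r}},$$

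and

$$\frac{g'(z)}{g(z)}=\frac{(r-1)\cosh z}{\sinh((r-1)z)\cosh rz}-\frac{\cosh z}{\sinh z}.$$

The last expression is nonpositive, because

$$\sinh((r-1)z)\cosh rz\ge(r-1)z\cosh z\ge(r-1)\sinh z.$$

As $z$ decreases when $t$ increases, $\varphi$ is concave and nonincreasing on $[0,1]$. Being even, it is concave on $[-1,1]$. □

We use the convention $0^0=1$.

**Lemma 1.6.** *Let $p\ge2$ and $\alpha=1-2/p$.*

(i) *Let $\Gamma_i$ be finitely many subsets of a finite set $\Theta$, and let $\ell_i$ be linear functionals on a vector space. For a probability measure $\mu$ on $\Theta$, put $Q_\mu(x)=\sum_i\mu(\Gamma_i)^\alpha\ell_i(x)^2$. Then the seminorm $\|x\|=\max_\mu Q_\mu(x)^{1/2}$ satisfies $(H_p)$.*

(ii) *An $\ell_2$-sum of spaces satisfying $(H_p)$ satisfies $(H_p)$.*

*Proof.* (i) Take probability measures $\mu_+,\mu_-$ and $\lambda\in[0,1]$, and put $\mu=\lambda\mu_++(1-\lambda)\mu_-$. Since $\alpha+2/p=1$, Hölder's inequality gives

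$$(\lambda\mu_+(\Gamma_i))^\alpha\ell_i(x+y)^2+((1-\lambda)\mu_-(\Gamma_i))^\alpha\ell_i(x-y)^2\le\mu(\Gamma_i)^\alpha\,\psi\big(\ell_i(x)^2,\ell_i(y)^2\big).$$

Summing over $i$ and using Lemma 1.5, we get

$$\lambda^\alpha Q_{\mu_+}(x+y)+(1-\lambda)^\alpha Q_{\mu_-}(x-y)\le\psi(Q_\mu(x),Q_\mu(y))\le\psi(\|x\|^2,\|y\|^2).$$

The maximum of the left side over $\mu_\pm$ and $\lambda$ is $(\|x+y\|^p+\|x-y\|^p)^{2/p}$.

(ii) For $x=(x_j)$ and $y=(y_j)$, the triangle inequality in $\ell_{p/2}^2$ and Lemma 1.5 give

$$(\|x+y\|^p+\|x-y\|^p)^{2/p}\le\sum_j\psi(\|x_j\|^2,\|y_j\|^2)\le\psi(\|x\|^2,\|y\|^2).\qquad\square$$

For a finitely supported real sequence $u=(u_k)_{k\in\mathbb Z}$, define the norm

$$[u]=\Big(\sum_{j<k}\frac{(u_j-u_k)^2}{(k-j)^2}\Big)^{1/2}.$$

Sequences indexed by $1,\dots,N$ are extended by zero.

**Lemma 1.7.** *For finitely supported $u$ and $v$, we have $\big|\sum_ku_k(v_k-v_{k+1})\big|\le[u][v]$.*

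*Proof.* For $|\theta|\le\pi$,

$$\phi(\theta):=\sum_{L\ge1}L^{-2}|1-e^{iL\theta}|^2=\pi|\theta|-\theta^2/2\ge|\theta|\ge|1-e^{i\theta}|.$$

By Parseval's identity, $[u]^2=\frac1{2\pi}\int_{-\pi}^\pi\phi|\hat u|^2$, and the absolute value in question is at most $\frac1{2\pi}\int_{-\pi}^\pi\phi|\hat u||\hat v|$. Apply the Cauchy–Schwarz inequality. □

We also need standard facts about the relative entropy $I(\mathbb P|\mathbb Q)$; see [12].

**Lemma 1.8.** *For probability measures on Polish spaces, the following hold.*

(i) *For bounded measurable $f$, we have $\mathbb E_{\mathbb P}f\le I(\mathbb P|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$.*

(ii) *The relative entropy of two laws of a pair equals that of the first marginals plus the $\mathbb P$-expectation of that of the conditional laws.*

(iii) *Let $P$ be an orthogonal projection in $\mathbb R^d$ and $v>0$. Two Gaussian laws with covariance $vP$ and means $Pa$, $Pa'$ have relative entropy $|P(a-a')|^2/(2v)$.*

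Here and below, $|\cdot|$ is the Euclidean norm.

## 2. Main results

Fix $1<s\le2\le p<\infty$ and put

$$q=\frac s{s-1},\qquad\gamma=\frac1p+\frac1q,\qquad c_0=\frac1{80\sqrt{pq}}.$$

Note that $q\ge2$ is conjugate to $s$. Let $\mathcal B$ be the closed unit ball of $E_1$. We call (1.1) *normalized* if $\|A\|=1$ and it has a solution in $\mathcal B$. The error of a point $x$ is

$$\operatorname{err}(x)=\operatorname{dist}(x,U^{-1}0)+\operatorname{dist}(Ax,T^{-1}0).$$

A *method* is given the spaces, the operators $U,T$ and the set $AK$, and may compute with them without restriction. In particular, resolvents, duality maps and Bregman projections are free. It has access to $A$ only through *products* $Ax$ and $A^*y$.

In each *round*, the method chooses a list of products, using a random seed and the answers from earlier rounds, and receives their exact values. An *$(n,m)$-method* uses $n$ rounds of at most $m$ products each and then returns a point $\hat x\in E_1$.

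Our hard problems have the form

$$U=N_{\mathcal B},\quad T=N_{\{b\}},\qquad\text{that is,}\qquad\|x\|\le1,\quad Ax=b,\tag{2.1}$$

where $N_C$ is the normal cone operator of $C$. The choices of a method are assumed to be defined for all possible answers and to be jointly measurable in the seed, $b$ and the answers. The seed is independent of the problem.

We now construct the spaces. Let $N\ge1$ and $\Theta=\{-1,1\}^N$. Put $\mathcal T_k=\{-1,1\}^{k-1}$ and $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_N$, and let $(e_t)$ be the standard basis of $\mathbb R^{\mathcal T}$. For $\omega\in\Theta$ and $1\le k\le N$, write

$$\omega_{<k}=(\omega_1,\dots,\omega_{k-1})\in\mathcal T_k,\qquad d_k(\omega)=\omega_ke_{\omega_{<k}}.$$

For $1\le j<k\le N$, $t\in\mathcal T_j$, $\xi\in\{-1,1\}^{\mathcal T}$ and $\tau=\pm1$, define

$$\ell_{k,t,\xi,\tau}(x)=x(t)-\tau\sum_{t'\in\mathcal T_k,\ t'\text{ extends }t}\xi(t')x(t'),$$
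$$\Gamma_{k,t,\xi,\tau}=\{\omega\in\Theta:\ \omega_{<j}=t,\ \ \omega_j\omega_k\,\xi(\omega_{<k})=\tau\}.$$

Let $\alpha=1-2/p$ and $\beta_k=\sum_{j\in\mathbb Z\setminus[1,N]}(k-j)^{-2}$. For a probability measure $\mu$ on $\Theta$, put

$$Q_\mu(x)=\sum_{k=1}^N\beta_k\sum_{t\in\mathcal T_k}x(t)^2+\sum_{1\le j<k\le N}\frac1{(k-j)^2}\sum_{t\in\mathcal T_j}\mathbb E_\xi\sum_{\tau=\pm1}\mu(\Gamma_{k,t,\xi,\tau})^\alpha\,\ell_{k,t,\xi,\tau}(x)^2,\tag{2.2}$$

where $\mathbb E_\xi$ is the uniform average. Let $Z_{p,N}$ be $\mathbb R^{\mathcal T}$ with the norm $\|x\|=\max_\mu Q_\mu(x)^{1/2}$.

Finally, let $X_p$ be the $\ell_2$-sum of a countable family in which each of the spaces $\mathbb R,\ \ell_p^2,\ Z_{p,1},\ Z_{p,2},\dots$ occurs infinitely often. Define $Z_{q,N}$ and $X_q$ in the same way. The space $X_2$ is a Hilbert space.

**Lemma 2.1.** *For all $\omega\in\Theta$ and $x\in Z_{p,N}$,*

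$$\big[(\langle d_k(\omega),x\rangle)_{k=1}^N\big]\le\|x\|\qquad\text{and}\qquad\Big\|\sum_{k=1}^Nd_k(\omega)\Big\|\le\sqrt{10p}\,N^{1/p}.\tag{2.3}$$

*Proof.* Put $u_k=\langle d_k(\omega),x\rangle$, and let $\mu$ be the point mass at $\omega$. For each $j<k$, retain in (2.2) only the terms with $t=\omega_{<j}$ and $\tau=\omega_j\omega_k\xi(\omega_{<k})$. For these terms $\mu(\Gamma)=1$, and the average of the functional over $\xi$ is

$$x(\omega_{<j})-\omega_j\omega_kx(\omega_{<k})=\omega_j(u_j-u_k).$$

By Jensen's inequality,

$$Q_\mu(x)\ge\sum_{k=1}^N\beta_ku_k^2+\sum_{1\le j<k\le N}\frac{(u_j-u_k)^2}{(k-j)^2}=[u]^2.$$

Now let $x=\sum_kd_k(\omega)$ and let $\mu$ be arbitrary. Since $\beta_k\le\frac2k+\frac2{N+1-k}$, the first sum in (2.2) is at most

$$4(1+\ln N)\le2pN^{2/p}.$$

Let $\nu_i$ be the $\mu$-measure of the set of strings that first differ from $\omega$ at place $i$. Then $\sum_i\nu_i\le1$. Fix $j<k$ and $\xi$. The value $\ell_{k,t,\xi,\tau}(x)$ vanishes unless $t=\omega_{<j}$ and $\tau=-\omega_j\omega_k\xi(\omega_{<k})$, in which case it is $\pm2$. Every string in the corresponding set $\Gamma$ agrees with $\omega$ in the first $j-1$ places, but not in all of the first $k$ places. Hence $\mu(\Gamma)\le\nu_j+\dots+\nu_k$.

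For fixed $L=k-j$, there are at most $N$ such sums, and their total is at most $L+1\le2L$. By concavity of $t\mapsto t^\alpha$, the second sum in (2.2) is at most

$$4\sum_{L\ge1}L^{-2}N^{1-\alpha}(2L)^\alpha\le8N^{2/p}\sum_{L\ge1}L^{-1-2/p}\le8pN^{2/p}.$$

Adding the two estimates proves (2.3). □

Next we hide a chain in many copies of $\mathbb R^{\mathcal T}$. Let $M\ge1$ and $d=M(2^N-1)$, and identify $\mathbb R^d$ with $(\mathbb R^{\mathcal T})^M$. Choose $\omega^1,\dots,\omega^M\in\Theta$ independently and uniformly, and put

$$D_k=M^{-1/2}\big(d_k(\omega^1),\dots,d_k(\omega^M)\big)\quad(1\le k\le N),\qquad D_0=D_{N+1}=0.$$

The vectors $D_1,\dots,D_N$ are orthonormal. Define a matrix $S$ by the first of the following formulas; the second follows from it:

$$Sz=\sum_{k=1}^N\langle D_k,z\rangle(D_k-D_{k+1}),\qquad S^{\mathsf T}z=\sum_{k=1}^N\langle D_k,z\rangle(D_k-D_{k-1}).\tag{2.4}$$

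Let $G$ be a $d\times d$ matrix of independent standard Gaussian variables, independent of the signs. For $\sigma>0$, set

$$F=S+\sigma M^{-1/2}G.$$

**Lemma 2.2.** *Let $N=n+2$. Suppose that a deterministic Borel procedure is given $D_1$, uses $n$ rounds of at most $m$ products with $F$ or $F^{\mathsf T}$, and returns $\hat z\in\mathbb R^d$ with $|\hat z|\le1$. Then*

$$\mathbb E\langle D_N,\hat z\rangle^2\le\frac4M\Big(1+\frac{8mN}{\sigma^2}\Big)^n.$$

*Proof.* Order the queries within each round. Apply the Gram–Schmidt process separately to the successive queries to $F$ and to those to $F^{\mathsf T}$, replacing a dependent query by zero. Add zero queries so that each round has exactly $m$.

For a resulting unit query $z$ to $F$, let $P$ be the orthogonal projection onto the orthogonal complement of the earlier queries to $F^{\mathsf T}$. Call $PFz$ its *record*. Define records of queries to $F^{\mathsf T}$ symmetrically, and take $P=0$ for zero queries.

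The records determine all the original answers by induction. Indeed, $(I-P)Fz=\sum_y\langle F^{\mathsf T}y,z\rangle y$, where $y$ runs over the earlier queries to $F^{\mathsf T}$, and symmetrically for the transpose. Thus the type of each query in round $r$, its vector $z$ and its projection $P$ are Borel functions of $D_1$ and the records of rounds $1,\dots,r-1$. We regard $\hat z$ as a query of round $n+1$.

Given the signs and all earlier records, the next record is Gaussian with covariance $\sigma^2M^{-1}P$ and mean $PSz$ or $PS^{\mathsf T}z$. To see this for a unit query to $F$, note that the new functionals of $G$ are represented by the matrices $vz^{\mathsf T}$ with $v=Pv$. These are orthogonal, in the trace inner product, to the matrices representing all functionals observed earlier. The assertion follows inductively from the independence of orthogonal components of a standard Gaussian vector. Queries to $F^{\mathsf T}$ are treated in the same way.

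Let $\mathbb P$ be the joint law of the signs and records. Define a second law $\mathbb Q$ by the same recursion, except that the means in round $r$ are computed with the sums in (2.4) restricted to $k\le r$. These truncated sums involve only $D_1,\dots,D_{r+1}$. Under $\mathbb Q$, a query $z$ of round $r$ can therefore be generated from the signs $\omega^i_l$ with $l\le r$ and from Gaussian vectors independent of all the signs.

Let $k>r$, and condition on these Gaussian vectors and on the signs with $l<k$. Then

$$Y=\sqrt M\langle D_k,z\rangle=\sum_{i=1}^M\omega_k^i\,z_i(\omega^i_{<k})$$

is a Rademacher sum whose squared coefficients add up to at most one. With an independent standard Gaussian variable $g$, we obtain

$$\mathbb E_{\mathbb Q}e^{Y^2/4}=\mathbb E_g\mathbb E_{\mathbb Q}e^{gY/\sqrt2}\le\mathbb E_ge^{g^2/4}=\sqrt2.$$

Let $I_r$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, restricted to all the signs and the records of the first $r$ rounds. Thus $I_0=0$. By Lemma 1.8(i), every query $z$ of round $r$ satisfies

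$$\mathbb E_{\mathbb P}\langle D_k,z\rangle^2\le\frac4M(I_{r-1}+1)\qquad(k>r).\tag{2.5}$$

The two conditional means of its record differ by a vector of squared length at most $4\sum_{k>r}\langle D_k,z\rangle^2$. Lemma 1.8(ii), (iii) and (2.5) yield

$$I_r-I_{r-1}\le m\cdot\frac M{2\sigma^2}\cdot4N\cdot\frac4M(I_{r-1}+1)=\frac{8mN}{\sigma^2}(I_{r-1}+1).$$

Hence $I_n+1\le(1+8mN/\sigma^2)^n$. Apply (2.5) with $r=n+1$ and $k=N$. □

These two lemmas give the main theorem.

**Theorem 2.3.** *Let $E_1=X_p$ and $E_2=X_q^*$. Let $n,m\ge1$, $R\ge1$ and $\eta>0$.*

(i) *The spaces $E_1$ and $E_2$ satisfy $(H_p)$ and $(H_s)$, respectively. Their moduli of convexity and smoothness equal those of $L_p$ and $L_s$.*

(ii) *There is a random pair $(A,b)$, with $\|A\|=1$, $b\in A(\mathcal B)$ and $A(E_1)$ a nonrandom finite-dimensional subspace, such that every $(n,m)$-method applied to (2.1) with $K=E_1$ satisfies*

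$$\mathbb P\big(\|\hat x\|\le R\ \text{ and }\ \|A\hat x-b\|<c_0(n+2)^{-\gamma}\big)\le\eta.\tag{2.6}$$

(iii) *For every $(n,m)$-method, there is a normalized problem (2.1), with $K=E_1$, on which*

$$\operatorname{err}(\hat x)\ge c_0(n+2)^{-\gamma}$$

*with probability at least $1-\eta$.*

*Proof.* Assertion (i) follows from Lemmas 1.6 and 1.4. We prove (ii) in two steps.

**Step one. Construction of the problem.** Put $N=n+2$, $a=\sqrt{10p}\,N^{1/p}$ and $a'=\sqrt{10q}\,N^{1/q}$. Let $V_p$ and $V_q$ be $\mathbb R^d$, normed as the $\ell_2$-sums of $M$ copies of $Z_{p,N}$ and $Z_{q,N}$. There is $\Lambda\ge1$, independent of $M$, such that these norms and their duals lie between $\Lambda^{-1}|\cdot|$ and $\Lambda|\cdot|$. Set

$$\kappa=\frac1{16a\Lambda R\sqrt N},\qquad\sigma=\frac{\kappa^2}{3\cdot2^{N/2}}.$$

Neither number depends on $M$, which will be chosen last.

For $x=(x_1,\dots,x_M)\in V_p$, Lemma 2.1 gives

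$$\big[(\langle D_k,x\rangle)_k\big]\le M^{-1/2}\sum_i\|x_i\|\le\|x\|_{V_p}.$$

The same holds in $V_q$. By Lemma 1.7, $S:V_p\to V_q^*$ has norm at most one. By Lemma 2.1 and (2.4), the vector $w=D_1+\dots+D_N$ satisfies

$$\|w\|_{V_p}\le a,\quad\|w\|_{V_q}\le a',\quad|w|=\sqrt N,\quad Sw=D_1,\quad S^{\mathsf T}w=D_N.\tag{2.7}$$

The space $V_p\oplus_2\ell_2^d\oplus_2\mathbb R$ is a finite sum of summands of $E_1$. Likewise, $W=V_q^*\oplus_2\mathbb R$ is a finite sum of summands of $E_2$. Define

$$A(x,h,\zeta)=\big(\tfrac12(Fx+\kappa h),\ \zeta\big),\qquad b=\Big(\frac{D_1}{4a},\ 0\Big),$$

and let $A$ vanish on the remaining summands. Its range is $W$.

Let $\mathcal G$ be the event that the Euclidean operator norm of $G$ is at most $3\sqrt d$. It has probability at least $1-e^{-d/2}\ge\frac12$; see [8]. On $\mathcal G$, the matrix $G_0=F-S$ has Euclidean operator norm at most $\kappa^2$. The first component of $A$, as a map of $(x,h)$, then has norm at most

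$$\tfrac12(1+\Lambda^2\kappa^2+\Lambda\kappa)\le1.$$

Hence $\|A\|=1$. Moreover,

$$x^*=\Big(\frac w{2a},\ -\frac{G_0w}{2a\kappa},\ 0\Big)$$

solves $Ax^*=b$. On $\mathcal G$, its first two components have norm at most $\frac12$, so $x^*\in\mathcal B$. We give $(A,b)$ its law conditional on $\mathcal G$.

**Step two. Estimate of the residual.** Suppose that $\mathcal G$ and the event in (2.6) both occur. Let $(x,h,\zeta)$ be the components of $\hat x$ in the summands used above. Then $|x|\le\Lambda R$ and $|h|\le R$, so

$$|\langle w,G_0x+\kappa h\rangle|\le\sqrt N(\kappa^2\Lambda R+\kappa R)\le\frac1{8a}.$$

Since $c_0N^{-\gamma}=1/(8aa')$, testing the residual against $w$ and using (2.7) gives

$$\Big|\tfrac12\langle D_N,x\rangle+\tfrac12\langle w,G_0x+\kappa h\rangle-\frac1{4a}\Big|<\frac1{8a}.$$

Thus $\langle D_N,x\rangle>1/(8a)$. Put $\hat z=x/|x|$, with $\hat z=0$ when $x=0$. We have shown that

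$$\langle D_N,\hat z\rangle>\frac1{8a\Lambda R}.$$

Each product with $A$ or $A^*$ can be computed from one product with $F$ or $F^{\mathsf T}$. The data given to the method depend only on $D_1$. For every fixed seed, Lemma 2.2 therefore applies to $\hat z$ under the unconditioned law. By Markov's inequality and $\mathbb P(\mathcal G)\ge\frac12$, the probability in (2.6) is at most

$$2(8a\Lambda R)^2\cdot\frac4M\Big(1+\frac{8mN}{\sigma^2}\Big)^n.$$

This is at most $\eta$ for a sufficiently large $M$ that does not depend on the method. This proves (ii).

For (iii), take $R=2$. If $\|\hat x\|>2$, then $\operatorname{err}(\hat x)>1$. In all cases $\operatorname{err}(\hat x)\ge\|A\hat x-b\|$. By Fubini's theorem, some realization of $(A,b)$ has the required property. □

The problem in Theorem 2.3 depends on $n$. At the cost of a logarithm, one problem serves for all large $n$.

**Theorem 2.4.** *Let $E_1=X_p$ and $E_2=X_q^*$, and let $(m_n)$ be any sequence of positive integers. There is a random normalized problem (2.1), with $AK=\{b\}$, with the following property. If a method uses at most $m_n$ products in round $n$ and returns $\hat x_n$ after that round, then almost surely*

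$$\operatorname{err}(\hat x_n)\ge\frac{c_0(2n)^{-\gamma}}{2+\log_2n}\qquad\text{for all sufficiently large }n.$$

*Proof.* For $j\ge1$, take the pair $(A_j,b_j)$ of Theorem 2.3(ii) for $2^j$ rounds, with

$$m=\max_{r\le2^j}m_r,\qquad R=2(j+1),\qquad\eta=4^{-j}.$$

Choose these pairs independently, and place them on disjoint sets of summands in both spaces. Put $A=\bigoplus_jA_j$, $b=\sum_jb_j/(j+1)$ and $K=A^{-1}\{b\}$. Then $\|A\|=1$. Also $b\in A(\mathcal B)$, because $\sum_{j\ge1}(j+1)^{-2}<1$.

Let $2^{j-1}<n\le2^j$. If we include all the other pairs in the seed, then $(j+1)\hat x_n$ is the output of a $(2^j,m)$-method for $(A_j,b_j)$. Outside an event of probability at most $4^{-j}$, either $\|\hat x_n\|>2$ or

$$\|A\hat x_n-b\|\ge\Big\|A_j\hat x_n-\frac{b_j}{j+1}\Big\|\ge\frac{c_0(2^j+2)^{-\gamma}}{j+1}\ge\frac{c_0(2n)^{-\gamma}}{2+\log_2n}.$$

Since $\sum_j2^{j-1}4^{-j}<\infty$, the Borel–Cantelli lemma completes the proof. □

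To show that the exponent is sharp, we adapt the Bregman primal–dual method of Chambolle and Pock [7].

**Proposition 2.5.** *Let $E_1$ and $E_2$ be uniformly convex and uniformly smooth. Suppose that $E_1$ is $p$-uniformly convex and $E_2$ is $s$-uniformly smooth. There is a constant $c$, depending only on the spaces, with the following property. For every $n$, a deterministic $(2n,1)$-method achieves $\operatorname{err}(\hat x)\le cn^{-\gamma}$ whenever $\|A\|\le1$ and (1.1) has a solution $x^*\in\mathcal B$.*

*Proof.* Let $C$ and $Q$ be the intersections of $U^{-1}0$ and $T^{-1}0$ with the respective unit balls. They are closed and convex, $x^*\in C$, and $Ax^*\in Q$. For $y\in E_2^*$, put

$$h_Q(y)=\sup_{v\in Q}\langle y,v\rangle,\qquad\mathcal L(x,y)=\langle y,Ax\rangle-h_Q(y).$$

Choose $c_1>0$ such that $\triangle_p(x',x)\ge c_1\|x-x'\|^p$ on $E_1$ and $\triangle_q(y',y)\ge c_1\|y-y'\|^q$ on $E_2^*$. Put $\lambda=n^{1-\gamma}/c_1$. Starting from $x_0=0$ and $y_0=0$, define

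$$\begin{cases}x_{k+1}=\operatorname*{argmin}_{x\in C}\{\langle A^*y_k,x\rangle+\lambda\triangle_p(x_k,x)\},\\ y_{k+1}=\operatorname*{argmin}_{\|y\|\le1}\{h_Q(y)-\langle y,A(2x_{k+1}-x_k)\rangle+\lambda\triangle_q(y_k,y)\}.\end{cases}$$

Return $\hat x=\frac1n\sum_{k=1}^nx_k\in C$.

For $x\in C$ and $\|y\|\le1$, the optimality conditions give

$$\langle y_k,A(x_{k+1}-x)\rangle\le\lambda\big(\triangle_p(x_k,x)-\triangle_p(x_{k+1},x)-\triangle_p(x_k,x_{k+1})\big)$$

and

$$\begin{aligned}&h_Q(y_{k+1})-h_Q(y)+\langle y-y_{k+1},A(2x_{k+1}-x_k)\rangle\\&\qquad\le\lambda\big(\triangle_q(y_k,y)-\triangle_q(y_{k+1},y)-\triangle_q(y_k,y_{k+1})\big).\end{aligned}$$

For $z=(x,y)$ and $z'=(x',y')$, write

$$\Phi(z',z)=\lambda\triangle_p(x',x)+\lambda\triangle_q(y',y)-\langle y-y',A(x-x')\rangle.$$

With $z_k=(x_k,y_k)$, the sum of the two inequalities becomes

$$\mathcal L(x_{k+1},y)-\mathcal L(x,y_{k+1})\le\Phi(z_k,z)-\Phi(z_{k+1},z)-\Phi(z_k,z_{k+1}).\tag{2.8}$$

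For $u,v\ge0$, the weighted arithmetic–geometric mean inequality gives

$$uv=(n^{1-\gamma}u^p)^{1/p}(n^{1-\gamma}v^q)^{1/q}(n^{-\gamma})^{1-\gamma}\le n^{1-\gamma}(u^p+v^q)+n^{-\gamma}.$$

Hence $\Phi\ge-n^{-\gamma}$ everywhere. We also have $\Phi(z_0,z)\le\lambda+1$ and $\mathcal L(x^*,\cdot)\le0$. Summing (2.8) over $0\le k<n$ with $x=x^*$, we obtain

$$n\mathcal L(\hat x,y)\le\lambda+1+(n+1)n^{-\gamma}.$$

The supremum of $\mathcal L(\hat x,y)$ over $\|y\|\le1$ is $\operatorname{dist}(A\hat x,Q)$. Therefore $\operatorname{err}(\hat x)\le(c_1^{-1}+3)n^{-\gamma}$. □

Say that a pair $(E_1,E_2)$ *admits the exponent* $\theta$ if there is $c$ such that, for every $n$, there are $m$ and an $(n,m)$-method achieving $\operatorname{err}(\hat x)\le cn^{-\theta}$ with probability at least $\frac12$ on each normalized problem.

**Corollary 2.6.** *Let $1<s_i\le2\le p_i<\infty$ for $i=1,2$. Consider all pairs in which $E_i$ is $p_i$-uniformly convex and $s_i$-uniformly smooth. The largest exponent admitted by all of them is*

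$$1+\frac1{p_1}-\frac1{s_2}.$$

*It does not depend on $s_1$ or $p_2$, and it is attained deterministically with $m=1$.*

*Proof.* Take $p=p_1$ and $s=s_2$. Proposition 2.5 shows that the exponent is attained. By Theorem 2.3(i), $X_p$ is $p$-uniformly convex and $2$-uniformly smooth, while $X_q^*$ is $2$-uniformly convex and $s$-uniformly smooth. This pair therefore belongs to the class for every $s_1$ and $p_2$. By Theorem 2.3(iii), it admits no larger exponent. □

No power type is assumed in [1]. In that generality we obtain the following.

**Corollary 2.7.** *Every pair of uniformly convex and uniformly smooth spaces admits some positive exponent. No positive exponent is admitted by all such pairs.*

*Proof.* By Pisier's theorem [21] and Asplund averaging (see [10, Chapter IV]), each space has an equivalent norm whose two moduli are both of power type. Scale the new norm of $E_1$ so that its unit ball contains $\mathcal B$. Then scale the new norm of $E_2$ so that operators of original norm one have norm at most one. Proposition 2.5 gives the first assertion. The second follows from Theorem 2.3, since $\gamma\to0$ as $p,q\to\infty$. □

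**Remark 2.8.** One step of (1.2) uses two products. Fix $x_1$ and $K_1$, and choose $\lambda_n$ and $\delta_n$ by any measurable rule based on the available information. The lower bounds then apply to (1.2), as long as it is defined, with $2n$ rounds for $n$ steps. The value $\|A\|=1$ and the projection $\Pi_{AK}$, both used in [1], are available to the method. Inertia, line searches, randomization and parallel evaluation cannot improve the exponent in terms of rounds.

**Remark 2.9.** In Theorem 2.3, $E_1$ has type 2 and $E_2$ has cotype 2. By Kwapień's theorem [16], every operator $A:E_1\to E_2$ factors as $A_2A_1$ through a Hilbert space, with $\|A_1\|\|A_2\|\le c(p,s)\|A\|$. Thus the Hilbert space rate $1/n$ fails for $(p,s)\ne(2,2)$ even though every admissible operator has a uniformly bounded Hilbert space factorization.

**Remark 2.10.** The lower bounds concern the spaces constructed here, and we do not assert them for $L_p$ and $L_s$ themselves. They show that no analysis based only on the moduli, or on Hanner's inequalities, can give a better exponent. The bounds $m$ and $R$ are arbitrary, but they are fixed before the problem is chosen. The rank of the hard operator grows with $n$, $m$ and $R$.

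## 3. Application to split minimization problems

Let $h_1$ and $h_2$ be proper, convex and lower semicontinuous functions on $E_1$ and $E_2$. With $U=\partial h_1$ and $T=\partial h_2$, problem (1.1) asks for a minimizer of $h_1$ whose image minimizes $h_2$. Problem (2.1) has this form, with two indicator functions. Hence Theorems 2.3 and 2.4 and Corollary 2.6 hold for split minimization problems.

When $E_2$ is a Hilbert space, we also obtain a result in the usual first-order model.

**Theorem 3.1.** *Let $2\le p<\infty$, $n,m\ge1$ and $\eta>0$. Consider a measurable randomized algorithm that evaluates a function and its gradient at no more than $m$ points in each of $n$ rounds, and returns a point $\hat x$ of the unit ball $\mathcal B$ of $X_p$. There is a convex quadratic function $f$ on $X_p$, with $1$-Lipschitz gradient, such that*

$$f(\hat x)-\min_{\mathcal B}f\ge\frac{(2n+2)^{-1-2/p}}{25600\,p}$$

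*with probability at least $1-\eta$.*

*Proof.* Apply Theorem 2.3(ii) with $s=q=2$, $R=1$ and $2n$ rounds, and put $f(x)=\frac12\|Ax-b\|^2$. Its minimum on $\mathcal B$ is zero, and its gradient $A^*(Ax-b)$ is $1$-Lipschitz. One round of evaluations can be simulated by two rounds of products. Hence

$$f(\hat x)\ge\tfrac12c_0^2(2n+2)^{-2\gamma}$$

with probability at least $1-\eta$. Here $2\gamma=1+2/p$ and $c_0^2=1/(12800p)$. Fubini's theorem provides a fixed $f$. □

The order $n^{-1-2/p}$ is the optimal one for the whole class of convex functions with Lipschitz gradient on high-dimensional $\ell_p$-balls [13, 19]. In $X_p$, which has the same moduli, quadratics alone force this order, even for randomized parallel algorithms.

## 4. An example

Let $p=4$ and $s=4/3$. Then $q=4$, $\alpha=\gamma=\frac12$ and $c_0=1/320$, and the spaces are $E_1=X_4$ and $E_2=X_4^*$.

The block $Z_{4,2}$ is three-dimensional. For $x=(x_\varnothing,x_+,x_-)$, formula (2.2) reads

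$$\|x\|^2=\Big(\frac{\pi^2}3-1\Big)|x|^2+\frac12\max_\mu\sum_{i,j=\pm1}\sqrt{\mu(1,i)+\mu(-1,-j)}\;(x_\varnothing-ix_+-jx_-)^2,$$

where $\mu$ runs over the probability measures on $\{-1,1\}^2$.

Suppose that an $(n,m)$-method achieves $\operatorname{err}(\hat x)<\epsilon$ with probability at least $0.01$ on every normalized problem between $X_4$ and $X_4^*$. By Theorem 2.3(iii), whatever the value of $m$,

$$n>(320\,\epsilon)^{-2}-2.$$

For $\epsilon=10^{-8}$, this exceeds $9.7\times10^{10}$ rounds. Between Hilbert spaces, Proposition 2.5 applies with $c_1=\frac12$ and gives an error of at most $10^{-8}$ in $10^9$ rounds of one product each.
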